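# Tolerant Filtering for Content Moderation: Can the Best Convex Moderator Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of social media adapt their posts to both social trends and moderation rules. Ahmadi, Blum, Xu and Yao (2025) model a platform that chooses a convex benign region to reduce the resulting social distortion, subject to a freedom of speech constraint. Their learning guarantee requires a moderator class of finite VC dimension, which the class of all convex regions does not have. We show that the best convex moderator can nevertheless be learned for every bounded user distribution. It suffices to solve the empirical problem and then enlarge the benign region by a small tolerance. In dimension $d\ge5$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(d-1)})$ samples. A random tolerance attains the optimal rate in every dimension $d\ge 2$, up to a logarithm when $d=3$. If manipulation costs follow a known diffuse law, the exponent drops from $d-1$ to $(d+1)/2$ for $d\ge4$. Finally, learning becomes impossible once a single point may be added to the convex region.

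## 1 Introduction

A social media platform influences its users as well as filtering them. When a harmful trend attracts attention, users edit their posts to follow it, and they stop where the rules would remove the post. Ahmadi et al. [1] turn this observation into a design problem. The platform picks a convex set of permitted content. It aims to keep posts close to what their authors originally meant, while restricting the speech of at most a given fraction of users.

The platform must make this choice from data. Although the model of [1] allows any convex region, its generalization theorem covers only classes of finite VC dimension and pseudo-dimension, such as linear and piecewise linear filters. The restriction looks unavoidable, because convex sets are a standard example of an unlearnable class. We ask whether it is: *can a platform compete with every convex moderator without knowing the user distribution, and how much data does this take?*

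### 1.1 Our Results and Contributions

**Learnability.** The class of all convex moderators is learnable, with the freedom of speech constraint included (Theorem 1). The benchmark is the unrelaxed optimum, and we assume no density or margin.

**Optimal rates.** For $d\ge4$ the minimax error from $n$ samples is $\Theta(n^{-1/(d-1)})$ (Theorems 1 and 2). The lower bound holds even when the distribution of content is known. If instead the law of the costs is known and diffuse, the error is $\Theta(n^{-2/(d+1)})$ (Theorem 3).

**The role of convexity.** No amount of data suffices to compete with unions of a convex polygon and one point (Theorem 4).

**Conceptual contribution.** Ahmadi et al. recommend placing the boundary near much of the content. A boundary fitted this way can exclude nearly all future content. Moving it outward by $t$ costs at most $2t$ in mitigation and never harms freedom of speech. This tolerance is the only regularization needed.

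### 1.2 Related Work

**Strategic ML.** Strategic classification was introduced in [2] and studied in the PAC model in [3]. Filmus et al. [4] prove learnability for definable classes with finitely many parameters. Attias et al. [5] show that finite VC dimension is not necessary when agents can improve. These works concern classification error. The closest result for our objective is Theorem 1 of [1], which gives no finite bound for all convex regions.

**Learning with tolerance.** Tolerant robust learning [6] compares the learner to a benchmark facing larger perturbations, and Bhattacharjee et al. [7] draw the perturbation radius at random. We also use a random radius, but keep the original benchmark. Perturbing a mechanism in its safe direction before discretizing is Nisan's "nudge" from auction theory; see [8]. A single discretization of that kind gives only $n^{-1/(d+1)}$ here. Our sharper analysis uses Dudley's chaining method and Bronshtein's entropy bound [9].

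**Delegation and convex sets.** A biased agent who chooses from a permitted set is the subject of delegation theory [10, 11], where the prior is classically known. Our lower bound borrows the envelope formula and the equal-revenue idea from mechanism design [12]. The rate $n^{-2/(d+1)}$ is the classical one for estimating a convex set [13].

## 2 Problem Setting

Let $d\ge2$ and let $B$ be the closed unit ball of $\mathbb R^d$. We write $a^+=\max\{a,0\}$. Constants, including those hidden in $O$, $\Theta$ and $\asymp$, may depend on $d$.

**User representation:** A user $u=(x,c)$ has content $x\in2B$ and manipulation cost $c\ge1/2$. The trend is a unit vector $e$. Any bounded feature space with costs bounded away from zero can be rescaled to this form. The user's *ideal point* is $z=x+se$, where $s=1/(2c)\le1$.

**Content moderator:** A moderator is a nonempty closed convex benign region $K$. We write $P_K$ for the projection onto $K$, and set
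$$w_K(z)=\operatorname{dist}(z,K)^2,\qquad K^t=K+tB.$$

**User's strategic response:** Following Proposition 1 of [1], a user with $x\in K$ publishes $P_Kz$. Her distortion mitigation (Definition 2 of [1]) is
$$h_K(u)=\mathbb I[x\in K]\,q_K(u),\qquad q_K(u)=s^2-\|P_Kz-x\|^2 .$$

**Platform's objective:** For a user distribution $\mathcal U$, let $DM(K)=\mathbb E\,h_K$ and $V(K)=\Pr[z\notin K]$. The quantity $V(K)$ is the fraction of users whose speech is restricted. The problem of [1], posed over all convex moderators, has value
$$\mathrm{OPT}_\theta=\sup\{DM(K):V(K)\le\theta\}.$$
If $x\in K$, then $\|P_Kz-x\|\le1$. Intersecting $K$ with $3B$ therefore changes neither $h_K$ nor $V(K)$, and a region that misses $3B$ is dominated by $3B$. So we may take the supremum over the family $\mathcal K$ of nonempty compact convex subsets of $3B$.

A learner sees $n$ independent users from $\mathcal U$. It outputs a moderator or a lottery over moderators, in which case $DM$ and $V$ are averaged over the lottery. The output has **error at most $\varepsilon$** if
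$$DM\ge \mathrm{OPT}_\theta-\varepsilon\qquad\text{and}\qquad V\le\theta+\varepsilon .$$

## 3 Overfitting, Tolerance, and their Trade-off

Empirical optimization alone can fail completely. Let $d\ge3$, $\theta=1$ and $c=1/2$, and let $x$ be uniform on a unit circle in $e^\perp$. The convex hull of the sample gives every sampled user the largest possible mitigation, namely $1$. A new user lies outside this hull almost surely, so its true mitigation is $0$.

The next proposition explains why tolerance can repair this. Its proof is in Appendix A.

**Proposition 1.** *Let $K\in\mathcal K$, and let $E$ be closed and convex with $K\subseteq E\subseteq K^t$. For every user:*

1. *If $x\in K$, then $w_K(z)\le q_K\le s^2$. In particular, $h_K=\mathbb I[x\in K]\,q_K^+$.*
2. *$|q^+_{K^t}-q^+_K|\le2t$.*
3. *$0\le w_K(z)-w_E(z)\le12t$ and $|q_E^+-q_K^+|\le7\sqrt t$.*
4. *$q_K(x,c)=-\partial_cL_K(x,c)$, where $L_K(x,c)=c\,w_K\big(x+\frac{e}{2c}\big)$.*

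*Parts 1 and 4 hold for every nonempty closed convex set.*

A uniform enlargement by $t$ thus costs $O(t)$. An arbitrary enlargement by $t$ may cost order $\sqrt t$, because it can tilt the boundary and move users sideways. This square root is the source of the exponent $d-1$. In part 4, $L_K$ is the utility the user loses to moderation.

**Definition 1 (Tolerant learner).** Fix $\delta\in(0,1)$, and let $DM_n$ and $V_n$ be the sample versions of $DM$ and $V$. Let $\hat K$ be any solution, optimal to within $1/n$, of
$$\max_{K\in\mathcal K}DM_n(K)\quad\text{subject to}\quad V_n(K)\le\theta+\sqrt{\ln(4/\delta)/n}.\tag{1}$$
The learner deploys $\hat K^T$, where the tolerance $T\in(0,1]$ is independent of the data and satisfies
$$\Pr[T\ge t]=\min\{1,\;n^{-1/2}\,t^{-(d+1)/4}\},\qquad 0<t\le1.\tag{2}$$

## 4 Learnability of All Convex Moderators

Define the following rates.

| | $d=2$ | $d=3$ | $d\ge4$ |
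|---|---|---|---|
| $\varepsilon_n$ | $n^{-1/2}$ | $n^{-1/2}\ln n$ | $n^{-1/(d-1)}$ |
| $\bar\varepsilon_n$ | $n^{-1/2}$ | $n^{-1/2}\ln n$ | $n^{-2/(d+1)}$ |

**Theorem 1.** *There is $C=C(d,\delta)$ such that, for all $\mathcal U$, $\theta\in[0,1]$ and $n\ge2$, each of the following holds with probability at least $1-\delta$ over the sample.*

1. *The lottery $\hat K^T$ has error at most $C\varepsilon_n$.*
2. *The single moderator $\hat K^t$ with $t=n^{-2/(d+3)}$ has error at most $C(\varepsilon_n+t)$. For $d\ge5$ this is $O(n^{-1/(d-1)})$.*

The proof, in Appendix B, approximates a region from outside at dyadic scales. The sampling error at a given scale is large only if many users lie in the corresponding shell just outside the region. In that case a tolerance of the same size admits those users, and the gain offsets the error. The law (2) makes this happen at all scales simultaneously, for both the objective and the constraint.

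## 5 Statistical Limits of Convex Moderation

### 5.1 A matching lower bound

**Theorem 2.** *Fix $d\ge2$ and $\theta\in(0,1]$. There is $\gamma>0$ such that, for all large $n$ and every learner, some $\mathcal U$ forces*
$$DM\le\mathrm{OPT}_\theta-\gamma\, n^{-1/\max\{2,\,d-1\}}$$
*with probability at least $1/3$. This holds even if the learner ignores the freedom of speech constraint. For $d\ge3$, it holds even if the learner is told the distribution of $x$.*

Hence the sample complexity at constant confidence is $\Theta(\varepsilon^{-(d-1)})$ for $d\ge4$, and a single moderator attains it for $d\ge5$.

The main difficulty is to find a population whose optimal moderator is curved and exactly known. We use part 4 of Proposition 1 to build one for which the unit ball beats every convex set. We then perturb the costs on about $r^{-(d-1)}$ small patches. A spike of height $r^2$ on the ball gains order $r$ per user in a patch, but only if the sign of that patch's perturbation is known. Appendix C gives the details.

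### 5.2 Known diffuse costs

Call the costs *$b$-diffuse* if, for every $x$, the conditional law of $c$ has a density $\rho(\cdot\mid x)$ supported in $[1/2,b]$ with total variation at most $b$ on $\mathbb R$. The uniform costs in the experiments of [1] are an example.

**Theorem 3.** *Suppose the costs are $b$-diffuse and $\rho$ is known. In the objective of (1), replace $h_K(x_i,c_i)$ by $\int h_K(x_i,c)\rho(c\mid x_i)\,dc$. Then $\hat K^T$ has error at most $C(d,\delta,b)\,\bar\varepsilon_n$ with probability at least $1-\delta$.*

*Conversely, let $\theta=1$. There are a $4$-diffuse $\rho$ and $\gamma>0$ such that, for all large $n$, every learner has error at least $\gamma n^{-\min\{1/2,\,2/(d+1)\}}$ with probability at least $1/3$ on some content distribution.*

Averaging over costs integrates the derivative in part 4 of Proposition 1, which removes the square root in part 3. The two halves of the theorem are proved in Appendices B and C.

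### 5.3 Beyond convexity

For a closed nonconvex region, let a user with $x\in K$ publish a point of $K$ nearest to $z$, with any tie-breaking rule. Define $h_K$ as before.

**Theorem 4.** *Let $d\ge2$. For every $n$ and every learner that outputs closed regions, there are a distribution $\mathcal U$ and a region $K^*$, the union of a convex polygon and a point, such that the learner's expected mitigation is at most $DM(K^*)-1/100$.*

Without convexity, a user may jump past her ideal point. Admitting more users can then increase distortion, so tolerance is no longer safe. The proof is in Appendix C.

## 6 Conclusion

The best convex moderator can be learned by empirical optimization followed by a small enlargement, and we have determined the rate. Two statistical gaps remain: the logarithm at $d=3$, and the optimal rate for a single moderator when $d\le4$. Our results concern sample complexity, and we do not give an efficient algorithm for (1).

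## References

[1] S. Ahmadi, A. Blum, H. Xu, F. Yao. Strategic filtering for content moderation: Free speech or free of distortion? arXiv:2507.20061, 2025.

[2] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

[3] R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. JMLR, 2023.

[4] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[5] I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma, M. Walter. PAC learning with improvements. arXiv:2503.03184, 2025.

[6] H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. arXiv:2203.00849, 2022.

[7] R. Bhattacharjee, M. Hopkins, A. Kumar, H. Yu, K. Chaudhuri. Robust empirical risk minimization with tolerance. arXiv:2210.00635, 2022.

[8] S. Dughmi, L. Han, N. Nisan. Sampling and representation complexity of revenue maximization. WINE, 2014.

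[9] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Mathematical Journal, 1976.

[10] B. Holmström. On the theory of delegation. In *Bayesian Models in Economic Theory*, 1984.

[11] A. Kleiner. Optimal delegation in a multidimensional world. arXiv:2208.11835, 2022.

[12] R. Myerson. Optimal auction design. Mathematics of Operations Research, 1981.

[13] E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. Annals of Statistics, 1995.

# Appendix

## A Proof of Proposition 1

We use the standard projection inequality: for a closed convex $K$ and $y\in K$,
$$\|z-y\|^2\ge w_K(z)+\|P_Kz-y\|^2.\tag{3}$$
Taking $y=x$ gives part 1.

The map $y\mapsto(s^2-\|y-x\|^2)^+$ is $2$-Lipschitz. The point $P_{K^t}z$ lies on the segment from $P_Kz$ to $z$, within distance $t$ of $P_Kz$. This gives part 2.

Since $\operatorname{dist}(z,K)\le6$ and $\operatorname{dist}(z,E)\ge\operatorname{dist}(z,K)-t$, we have $0\le w_K(z)-w_E(z)\le12t$. Applying (3) to $E$ with $y=P_Kz$ gives $\|P_Ez-P_Kz\|^2\le12t$. Part 3 follows because $2\sqrt{12}<7$.

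Finally, $\nabla w_K(z)=2(z-P_Kz)$, so
$$-\partial_cL_K=2s\langle z-P_Kz,e\rangle-w_K(z)=s^2-\|se-(z-P_Kz)\|^2=q_K.\qquad\blacksquare$$

## B Omitted Proofs of the Upper Bounds

Bronshtein's theorem [9] states that, for $0<t\le1$, the family $\mathcal K$ has a $t$-net in Hausdorff distance with at most $\exp(C_d\,t^{-(d-1)/2})$ members. Below, $\mathbb E$ is the population mean and $\mathbb E_n$ is the sample mean.

**Lemma 1.** *Let $f_K(u)=\mathbb I[y(u)\in K]\,g_K(u)$, where $y(u)\in\mathbb R^d$ and $0\le g_K\le1$. Let $\alpha\in\{1/2,1\}$. Suppose that, for all $K\in\mathcal K$, $t\le1$ and closed convex $E$ with $K\subseteq E\subseteq K^t$,*
$$|g_{K^t}-g_K|\le Gt,\qquad |g_E-g_K|\le Gt^\alpha .$$
*Put $\varepsilon=\varepsilon_n$ if $\alpha=1/2$ and $\varepsilon=\bar\varepsilon_n$ if $\alpha=1$. Then, with probability at least $1-\delta$, every $K\in\mathcal K$ satisfies*
$$\mathbb E_nf_K\le\mathbb E_T\,\mathbb E f_{K^T}+C\varepsilon,$$
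*where $C=C(d,\delta,G)$. If $T$ is replaced by the constant $n^{-2/(d+3)}$, the same holds with $\varepsilon+n^{-2/(d+3)}$ in place of $\varepsilon$.*

*Proof.* Put $t_k=2^{-k}$ and $H_k=t_k^{-(d-1)/2}$. Let $\tau$ be the smallest value of $T$; under (2), $\tau=n^{-2/(d+1)}$. Let $m$ be the least index with $t_m\le\tau$. If $\alpha=1$, put $M=m$. Otherwise let $M$ be the least index with $t_M\le n^{-2/(d-1)}$. In both cases $M\ge m$.

**Outer approximations.** Choose a member of a $(t_k/2)$-net within distance $t_k/2$ of $K$, and enlarge it by $t_k/2$. Intersect the sets so obtained at levels $0,\dots,k$, and call the result $E_k$. Then
$$K\subseteq E_{k+1}\subseteq E_k\subseteq K^{t_k}.$$
As $K$ varies, $(E_0,\dots,E_{k+1})$ takes at most $\exp(CH_k)$ values, because $H_k$ grows geometrically. Define
$$\phi_k=\mathbb I[y\in E_{\min\{k,m\}}]\,g_{E_k},\qquad \bar f=\mathbb I[y\in E_m]\,g_K,\qquad S_k=\mathbb E\big[g_K\,\mathbb I[y\in E_k\setminus E_{k+1}]\big].$$

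**The sampling error.** For $k<m$,
$$|\phi_{k+1}-\phi_k|\le g_K\,\mathbb I[y\in E_k\setminus E_{k+1}]+2G\sqrt{t_k}.$$
This increment is bounded by $1$ and has second moment at most $2S_k+8G^2t_k$. For $k\ge m$, the increment is bounded by $2G\sqrt{t_k}$.

Apply Bernstein's inequality to the increments with $k<m$. Apply Hoeffding's inequality to the other increments and to $\phi_0$. At level $k$, take a union bound over the $\exp(CH_k)$ possible increments with total failure probability $\delta2^{-k-2}$, noting that $k+1=O(H_k)$. Allot $\delta/2$ to $\phi_0$. Since $f_K\le\bar f$ and $|\bar f-\phi_M|\le Gt_M^\alpha$, we obtain, simultaneously for all $K$,
$$\mathbb E_nf_K\le\mathbb E\bar f+C(t_M^\alpha+R)+C\sum_{k<m}\Big(\sqrt{\frac{S_kH_k}{n}}+\frac{H_k}{n}\Big),\qquad R=\sum_{k\le M}\sqrt{\frac{t_kH_k}{n}}.\tag{4}$$

**The gain from tolerance.** We always have $K^T\supseteq E_m$. We also have $K^T\supseteq E_k$ whenever $T\ge t_k$. The shells $E_k\setminus E_{k+1}$, $k<m$, are disjoint from each other and from $E_m$. With $\pi_k=\Pr[T\ge t_k]$, it follows that
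$$\mathbb E_T\,\mathbb Ef_{K^T}\ge\mathbb E\bar f+\sum_{k<m}\pi_kS_k-G\,\mathbb E_TT.\tag{5}$$

**Balancing the two.** Under (2), $\pi_k=\sqrt{H_k/(nt_k)}\le1$ for $k<m$. By the AM–GM inequality and $\pi_k\le 1$,
$$C\sqrt{\frac{S_kH_k}n}\le\pi_kS_k+\frac{C^2}4\sqrt{\frac{t_kH_k}n},\qquad \frac{H_k}n\le\sqrt{\frac{t_kH_k}n}.$$
Moreover, $\mathbb E_TT\le2t_m+2\sum_{k<m}t_k\pi_k\le2\tau+2R$. Subtracting (5) from (4) cancels the terms $\pi_kS_k$ and leaves $O(\tau+t_M^\alpha+R)$.

Now $R=n^{-1/2}\sum_{k\le M}t_k^{(3-d)/4}$. This is $O(n^{-1/2})$ for $d=2$ and $O(n^{-1/2}\ln n)$ for $d=3$. For $d\ge4$ it is $O(n^{-1/2}t_M^{(3-d)/4})$, which is $O(n^{-1/(d-1)})$ if $\alpha=1/2$ and $O(n^{-2/(d+1)})$ if $\alpha=1$. In every case $\tau+t_M^\alpha+R=O(\varepsilon)$.

For the constant tolerance $\tau=n^{-2/(d+3)}$, use $S_k\le1$ instead. The last sum in (4) is then $O(\sqrt{H_m/n})=O(\tau)$, and (5) finishes the proof. $\blacksquare$

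**Proof of Theorem 1.** Fix $K^*\in\mathcal K$ with $V(K^*)\le\theta$ and $DM(K^*)\ge\mathrm{OPT}_\theta-1/n$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the region $K^*$ is feasible for (1) and $DM_n(K^*)\ge DM(K^*)-\sqrt{\ln(4/\delta)/n}$. On this event,
$$DM_n(\hat K)\ge\mathrm{OPT}_\theta-O(n^{-1/2}),\qquad 1-V_n(\hat K)\ge1-\theta-O(n^{-1/2}).$$
Apply Lemma 1 twice, with $\alpha=1/2$ and failure probability $\delta/4$ each. First take $y=x$ and $g_K=q_K^+$, which Proposition 1 permits with $G=7$. Then take $y=z$ and $g_K=1$. These applications transfer the two displayed bounds to the population values of the enlarged region. $\blacksquare$

**Proof of the upper bound in Theorem 3.** By part 1 of Proposition 1, the averaged objective equals $\mathbb I[x\in K]\,g_K(x)$, where
$$g_K(x)=\Big(\int q_K(x,c)\rho(c\mid x)\,dc\Big)^+\in[0,1].$$
Its mean is $DM(K)$. For $K\subseteq E\subseteq K^t$, parts 3 and 4 and integration by parts give
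$$|g_E-g_K|\le\Big|\int(L_E-L_K)\,d\rho(c\mid x)\Big|\le12b^2t.$$
Repeat the preceding proof with $\alpha=1$. $\blacksquare$

## C Omitted Proofs of the Lower Bounds

### C.1 A population for which the ball is optimal

Put $\eta=2^{-d-1}$. Let $\Gamma$ be the cap of unit vectors within angle $\varphi$ of $e$. Choose $\varphi>0$ so small that $\cos\varphi\ge0.9$ and $w_B(x+e)\ge1-\eta$ on $\Gamma$. Let $\sigma$ be the uniform probability measure on $\Gamma$. The population $\mathcal U_0$ consists of two groups:

- users $(x,c)$ with $x\in\Gamma$ and $c\in[1/2,4]$, with weight $d\sigma\,dc/Z$;
- users $(x-e/8,c)$ with $x\in\Gamma$ and $c\in[2,4]$, with weight $2\,d\sigma\,dc/Z$.

Here $Z=15/2$. The content of the second group lies in the interior of $B$. Write $DM_0$ for mitigation under $\mathcal U_0$, and let $\Delta_K=w_B-w_K$.

**Lemma 2.** *Every convex moderator $K$ satisfies*
$$DM_0(B)-DM_0(K)\ge\frac1{16Z}\int\Delta_K(x+e)^+\,d\sigma .$$
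*If $K\supseteq B$, the left side equals $\frac1{2Z}\int\Delta_K(x+e)\,d\sigma$.*

*Proof.* Integrating part 4 of Proposition 1 over $c$ gives $Z\cdot DM_0(K)=\int\Psi_K\,d\sigma$, where
$$\Psi_K(x)=\mathbb I[x\in K]\Big(\tfrac12w_K(x+e)-4w_K(x+\tfrac e8)\Big)+\mathbb I[x-\tfrac e8\in K]\Big(4w_K(x+\tfrac e8)-8w_K(x)\Big).$$
If $x\in K$, then $\Psi_K(x)\le\frac12w_K(x+e)$, with equality when $x-e/8\in K$. This proves the second claim, and shows that $\Psi_B(x)=\frac12w_B(x+e)$. If $x\notin K$, then $\Psi_K(x)\le4\cdot(1/4)^2=1/4$.

Let $\mu(x)=(x+e)/\|x+e\|=P_B(x+e)$. There are two cases.

- Suppose $x\in K$. Then $w_K(x+e)\le1$, so $\Delta_K(x+e)\ge-\eta$. If also $\mu(x)\in K$, then $\Delta_K(x+e)\ge0$.
- Suppose $x\notin K$. Then $\Psi_K-\Psi_B\le\frac14-\frac{1-\eta}2\le-\frac3{16}$, and $\Delta_K(x+e)\le1$.

In both cases,
$$\Psi_K(x)-\Psi_B(x)\le\frac\eta2\,\mathbb I[\mu(x)\notin K]-\frac18\,\mathbb I[x\notin K]-\frac1{16}\Delta_K(x+e)^+ .$$
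The map $\mu$ halves the angle to $e$ and preserves the azimuth. Since $2\sin^{d-2}(2\psi)\le2^{d-1}\sin^{d-2}\psi$, the image of $\sigma$ under $\mu$ is at most $2^{d-1}\sigma$. As $2^{d-1}\eta/2=1/8$, the first two terms together have nonpositive integral. $\blacksquare$

We next add spikes to the ball. Given $r\le1/10$ and unit vectors $a_1,\dots,a_N$, put
$$v_j=(1+r^2)a_j,\qquad K_J=\operatorname{conv}\big(B\cup\{v_j:j\in J\}\big).$$

**Lemma 3.** *Let $5/4\le\|z\|\le2$ and $\hat z=z/\|z\|$.*

1. *$0\le\Delta_{K_J}(z)\le2r^2$.*
2. *If $\|\hat z-a_j\|\ge2r$ for all $j\in J$, then $\Delta_{K_J}(z)=0$.*
3. *If $\|\hat z-a_j\|\le r/4$, then $\Delta_K(z)\ge r^2/4$ for every $K$ containing $v_j$.*

*Proof.* Part 1 follows from $B\subseteq K_J\subseteq(1+r^2)B$. In part 2, $\langle v_j,\hat z\rangle\le(1+r^2)(1-2r^2)\le1$, so $K_J$ lies in the halfspace supporting $B$ at $\hat z$. In part 3,
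$$\|z-v_j\|^2=(\|z\|-1-r^2)^2+\|z\|(1+r^2)\|\hat z-a_j\|^2\le w_B(z)-\tfrac38r^2+\tfrac98r^4,$$
which is at most $w_B(z)-r^2/4$. $\blacksquare$

All ideal points to which we apply Lemma 3 come from $x\in\Gamma$ and $c\in[1/2,1.2]$, so their norms lie in $[5/4,2]$.

### C.2 Proof of Theorem 2

We first take $\theta=1$ and $d\ge3$.

**The patches.** Let $x\in\Gamma$ make angle $\psi>0$ with $e$. The direction $\hat z(x,c)$ of the ideal point has the same azimuth as $x$. Its angle $\Theta$ to $e$ satisfies
$$\tan\Theta(\psi,c)=\frac{\sin\psi}{\cos\psi+1/(2c)}.$$
The function $\Theta$ is smooth and $\partial_c\Theta>0$. By continuity, there are compact intervals $I,I'\subset(0,\varphi)$ of positive length and a constant $\kappa>0$ with two properties:

- $\kappa\le\partial_c\Theta\le1/\kappa$ on $I\times[0.8,1.2]$;
- for each $\psi\in I$, every angle in $I'$ equals $\Theta(\psi,c)$ for some $c\in[0.9,1.1]$.

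For small $r$, put $\ell=4r/\kappa\le0.1$ and $\Lambda=4\kappa^{-2}+1$. Choose $N\asymp r^{-(d-1)}$ unit vectors $a_j$ whose angles to $e$ lie in $I'$ and whose pairwise distances are at least $3\Lambda r$.

Let $X_j$ consist of the $x\in\Gamma$ whose angle lies in $I$ and whose azimuth is within distance $r/4$ of that of $a_j$. These sets have a common measure $\sigma(X_j)\asymp r^{d-2}$. For $x\in X_j$, let $c_j=c_j(x)\in[0.9,1.1]$ be the cost at which $\hat z(x,c)$ and $a_j$ make the same angle with $e$. The bounds on $\partial_c\Theta$ give
$$\|\hat z(x,c)-a_j\|\ \begin{cases}\le r/4&\text{if }c=c_j,\\ \ge2r&\text{if }c=c_j\pm\ell,\\ \le\Lambda r&\text{if }|c-c_j|\le\ell.\end{cases}\tag{6}$$

Define
$$Q_j^+=\{(x,c):x\in X_j,\ c_j-\ell\le c<c_j\},\qquad Q_j^-=\{(x,c):x\in X_j,\ c_j\le c<c_j+\ell\}.$$
By (6), these $2N$ sets are disjoint, and directions arising in patch $j$ are at distance at least $2r$ from every other $a_i$. Each set has $\mathcal U_0$-mass $p=\sigma(X_j)\ell/Z$, and $Np\asymp1$.

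For $\omega\in\{\pm1\}^N$, let $\mathcal U_\omega$ have density $1+\sum_j\omega_j(\mathbb I_{Q_j^+}-\mathbb I_{Q_j^-})$ with respect to $\mathcal U_0$. The distribution of $x$ does not depend on $\omega$. We have
$$DM_\omega(K)=DM_0(K)+\sum_j\omega_jD_j(K),\qquad D_j(K)=\int_{Q_j^+}h_K\,d\mathcal U_0-\int_{Q_j^-}h_K\,d\mathcal U_0 .\tag{7}$$
Since $P_K$ is nonexpansive, $h_K(x,\cdot)$ is $4$-Lipschitz on $[0.8,1.2]$. Hence $|D_j(K)|\le4\ell p=O(r/N)$ for every convex $K$.

**What an informed platform achieves.** Take $J=\{j:\omega_j=1\}$. For $K\supseteq B$, part 4 of Proposition 1 gives
$$D_j(K)=\frac1Z\int_{X_j}\big(L_K(x,c_j-\ell)-2L_K(x,c_j)+L_K(x,c_j+\ell)\big)\,d\sigma .$$
Compare $K_J$ with $B$ using (6) and Lemma 3. The outer two values of $L$ do not change. The middle value does not change if $j\notin J$, and it falls by at least $0.9r^2/4$ if $j\in J$. Thus $D_j(K_J)-D_j(B)$ is zero for $j\notin J$, and is at least $0.45\,pr^2/\ell\ge\kappa pr/10$ for $j\in J$.

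Lemmas 2 and 3 also give $DM_0(K_J)\ge DM_0(B)-r^2$. Therefore
$$DM_\omega(K_J)\ge DM_0(B)-r^2+\sum_j\omega_jD_j(B)+\frac{\kappa pr|J|}{10}.$$
Draw $\omega$ uniformly. The sum has mean zero and variance $O(r^2/N)$, and $|J|\ge N/3$ with probability $1-o(1)$ as $r\to0$. So there is $\gamma_1=\gamma_1(d)>0$ such that, with probability $1-o(1)$,
$$DM_\omega(K_J)\ge DM_0(B)+\gamma_1r.\tag{8}$$

**What a learner achieves.** Let $\bar D_j$ be the mean of $D_j$ under the learner's lottery. By (7) and Lemma 2, the learner's mitigation is at most $DM_0(B)+\sum_j\omega_j\bar D_j$. The sample visits at most $n$ patches. Given the sample, the signs of the unvisited patches are independent and uniform. Hence
$$\mathbb E\Big|\sum_j\omega_j\bar D_j\Big|\le4\ell p\,(n+\sqrt N)\le Cr\Big(\frac nN+\frac1{\sqrt N}\Big).$$
Take $r=\beta n^{-1/(d-1)}$, with $\beta=\beta(d)$ small enough that this is at most $\gamma_1r/20$ for large $n$. By Markov's inequality, the sum exceeds $\gamma_1r/2$ with probability at most $1/10$. Together with (8), this shows that the learner falls short of $K_J$ by $\gamma_1r/2$ with probability at least $9/10-o(1)$. The same then holds for some fixed $\omega$.

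**The case $d=2$.** Give the contents $0$ and $2e$ masses $(1\pm\beta)/2$, in an unknown order, with $c$ uniform on $[1/2,1]$. Then $\mathbb Es^2=1/2$. The halfspace with outer normal $e$ whose boundary passes through the heavier point achieves $(1+\beta)/4$.

If $2e\notin K$, users at $2e$ contribute nothing. If $2e\in K$, users at $0$ contribute nothing, since either $0\notin K$ or their ideal points lie in $K$. A lottery that makes the wrong one of these two choices with probability at least $1/2$ therefore loses at least $\beta/4$. For $\beta=1/(10\sqrt n)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/3$. So the loss occurs with probability at least $1/3$ under one of them.

**General $\theta$.** Give the hard population weight $\theta$, and put the remaining mass on the user $(-e/2,n)$. Her ideal point lies in every comparison region used above, so those regions are feasible. Her mitigation lies in $[0,1/(4n^2)]$ under every convex moderator. Samples from the mixture can be simulated from samples of the hard population. The loss is therefore at least $\theta$ times the previous bound, minus $1/(4n^2)$. $\blacksquare$

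### C.3 Proof of the lower bound in Theorem 3

For $d=2$, the two-point example above already has $4$-diffuse costs. For $d\ge3$, let $\rho(\cdot\mid x)$ be uniform on $[2,4]$, $[1/2,4]$ or $[1/2,1]$ according as $\|x\|<1$, $\|x\|=1$ or $\|x\|>1$. This law is $4$-diffuse and agrees with $\mathcal U_0$.

Choose $N\asymp r^{-(d-1)}$ unit vectors $a_j$ within angle $\varphi/4$ of $e$, at pairwise distances at least $r$. For $\lambda\in\{1/4,2\}$ and small $r$, the set $\{x:\|\mu(x)-a_j\|\le\lambda r\}$ has $\sigma$-measure $\asymp r^{d-1}$. For $\lambda=1/4$ these sets are disjoint. Lemmas 2 and 3 therefore give constants $0<\gamma_2\le C_2$ such that, for all convex $K$ and all $J$,
$$DM_0(K)\le DM_0(B)-\gamma_2r^{d+1}\,|\{j:v_j\in K\}|,\qquad DM_0(K_J)\ge DM_0(B)-C_2r^{d+1}|J|.\tag{9}$$

Set
$$p=20C_2r^{d+1},\qquad C_3=40C_2/\gamma_2,\qquad k=\lfloor N/(400C_3)\rfloor,$$
and choose $r$ so that $np=1/400$. Then $kp\asymp r^2\asymp n^{-2/(d+1)}$, and $kp\le1/2$ for large $n$.

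Draw a uniformly random set $J$ of $k$ indices. The population gives weight $1-kp$ to $\mathcal U_0$ and weight $p$ to each content $v_j$, $j\in J$, with costs drawn from $\rho$.

A user at $v_j$ has $\|z\|\ge1.4$. By part 1 of Proposition 1, her mitigation under $K_J$ is at least $(0.4-r^2)^2\ge1/10$. So (9) gives
$$\mathrm{OPT}_1\ge(1-kp)DM_0(B)+kp/20 .$$

Let $\xi_j$ be the probability that the learner's lottery admits $v_j$. By (9), its mitigation is at most $(1-kp)DM_0(B)+Y$, where
$$Y=p\sum_{j\in J}\xi_j-\frac p{C_3}\sum_{j=1}^N\xi_j .$$
If $Y>0$, then $\sum_j\xi_j\le C_3k$, and this last event is determined by the sample. Given the sample, $J$ is uniform among the $k$-sets containing the observed indices. Each unobserved index thus lies in $J$ with probability at most $k/N$. The expected number of observed indices is at most $nkp$. Hence
$$\mathbb EY^+\le p\Big(nkp+\frac kN\,C_3k\Big)\le\frac{kp}{200}.$$
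By Markov's inequality, $Y\le kp/40$ with probability at least $4/5$. On that event the error is at least $kp/40\asymp n^{-2/(d+1)}$. Averaging over $J$ yields a fixed hard population. $\blacksquare$

### C.4 Proof of Theorem 4

Let $e'\perp e$ be a unit vector, $\zeta=1/100$ and $N=1000n$. Choose distinct $y_1,\dots,y_N\in(0,\zeta/2]$ and put $x_i=y_ie'-y_i^2e$, so that $\|x_i\|\le\zeta$. Independently give each $x_i$ type A ($s=1/2$) with probability $9/10$, and type B ($s=3/4$) otherwise. Spread mass $10/11$ evenly over these $N$ users. Put mass $1/11$ on the user with $x=e$ and $s=1$.

Let $K^*=\operatorname{conv}\{x_i:i\text{ has type A}\}\cup\{e\}$. The points lie on a parabola, so $K^*$ excludes every user of type B. The ideal point of a type A user is at distance more than $1/2$ from $e$. She therefore publishes inside the polygon, and her mitigation is at least $1/4-4\zeta^2$. The user at $e$ has mitigation $1$. Thus
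$$11\,\mathbb E\,DM(K^*)\ge\frac{13}4-36\zeta^2.\tag{10}$$

Now fix any closed $K$ and an index $i$. Let $h_A$ and $h_B$ be the mitigations that $x_i$ would receive under the two types.

Suppose first that $e,x_i\in K$. Let $t$ be the distance moved by type A, and let $v$ be the displacement of type B. Type A could have published $x_i+v$, so $\|v-e/2\|\ge1/2-t$, and hence $\|v-e/2\|^2\ge1/4-t$. Type B could have published $e$, so $\|v-3e/4\|\le1/4+\zeta$. Therefore
$$\|v\|^2=3\|v-\tfrac e2\|^2-2\|v-\tfrac{3e}4\|^2+\tfrac38\ge1-3t-2\zeta .$$
It follows that
$$9h_A+h_B\le\frac94-9t^2-\frac7{16}+3t+2\zeta\le\frac94-\frac3{16}+2\zeta .$$
This bound also holds if $x_i\notin K$, since then $h_A=h_B=0$. The user at $e$ contributes at most $1$ to $11\,DM(K)$.

If instead $e\notin K$, the user at $e$ contributes nothing, and $9h_A+h_B\le\frac94+\frac9{16}$.

The types of unobserved indices are independent of the learner's output. Observed indices contribute at most $10n/N$ to $11\,DM$. In both cases, then, the learner's output satisfies
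$$11\,\mathbb E\,DM\le\frac{13}4-\frac3{16}+2\zeta+\frac1{100}.$$
Comparing with (10), the expected shortfall is at least $0.15/11>1/100$. Some fixed assignment of types has at least this shortfall. $\blacksquare$
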